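# Chains of minimum cuts and the cost of the parametric maximum flow problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Fast parametric maximum flow algorithms are known for several parametrizations whose minimum cuts form one or two chains. We relate the cost of the problem to the number of chains, however large. Let the capacities be affine in the parameter, with polynomially bounded integer data. Prescribe either the slopes of the source and sink arcs, the other arcs being constant, or only the signs of the slopes of arbitrary arcs. Let $w$ be the largest number of chains needed to cover the minimum cuts of a network that meets the prescription. We show that all breakpoints can be found with $w^6$ maximum flow computations, up to a polylogarithmic factor.

Conversely, under the Orthogonal Vectors hypothesis, $w^{1-\varepsilon}$ computations do not suffice, provided that networks needing $w$ chains can be built in time, and with numbers, polynomial in $w$. Under the same hypothesis, a promise that the cuts of the given network alone form one chain does not permit truly subquadratic time. For prescribed signs we also show that every parametrization becomes monotone after branching on at most $6\log_2 w+3$ critical nodes.

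**Keywords** Maximum flow · Parametric arc capacity · Nesting property · Conditional lower bound

## Introduction

When the arc capacities of a network are affine functions of a parameter, the maximum flow value is a concave piecewise linear function of it. The method of Eisner and Severance (1976) finds this function with a constant number of maximum flow computations per breakpoint, and Carstensen (1983) showed that there can be exponentially many breakpoints. Much of the later work looks for parametrizations in which the whole function costs about as much as one maximum flow. See Nemesch et al. (2025) for a survey.

Gallo, Grigoriadis, and Tarjan (1989) treated the *monotone* case, where the source arcs are nondecreasing, the sink arcs are nonincreasing, and the other arcs are constant. The minimum cuts then grow with the parameter, and all of them can be found within the time bound of one push-relabel computation. McCormick (1999) and Granot, McCormick, Queyranne, and Tardella (2012) obtained both conclusions for further networks that fit the monotonicity theory of Topkis (1978).

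Arai, Ueno, and Kajitani (1993) let all the arcs at one inner node increase. The minimum cuts still form a chain, though not in the order of the parameter. Brumelle, Granot, and Liu (2005) studied conditions for such a total order. Scutellà (2007) added to the monotone case a *critical node*, whose leaving arcs are nondecreasing and whose entering arcs are nonincreasing. Placing this node on either side of the cut gives a monotone problem, so the cuts form two chains and a constant number of maximum flow computations suffices. She left open the case of several critical nodes, and that of a critical node whose arcs vary in another way.

Each of these results prescribes how the capacities vary and leaves the constant part of the network arbitrary. It proves that the cuts form few chains, and then gives an algorithm suited to that prescription. We ask whether few chains always lead to a fast algorithm, and whether a fast algorithm requires few chains.

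Let $w$ be the largest number of chains needed by any network that meets a given prescription. We assume affine capacities with polynomially bounded integer data, and write $m$ for the number of arcs.

- *Prescribed slopes.* If only source and sink arcs vary, with slopes of any signs and sizes, then $w^6\log^{O(1)}m$ maximum flow computations give all breakpoints (Theorem 2.1). Arbitrary slopes at $k$ further nodes cost a factor $2^k$.
- *Prescribed signs.* If arbitrary arcs vary and only the signs of their slopes are prescribed, the same bound holds. Moreover, the problem becomes monotone after branching on at most $6\log_2w+3$ nodes (Theorem 3.1). In this setting critical nodes are therefore the only way to obtain few chains.
- *The converse.* Under the Orthogonal Vectors hypothesis, time $w^{1-\varepsilon}m^{1+o(1)}$ is impossible whenever networks needing $w$ chains can be built in time, and with numbers, polynomial in $w$ (Theorem 4.1). This holds for slopes on arbitrary arcs.
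- *One network is not enough.* Under the same hypothesis, the problem needs time $m^{2-o(1)}$ even if the cuts of the input are promised to form a single chain (Theorem 4.2). The bound on the chains must hold for all choices of the constant capacities.

The two questions of Scutellà are answered along the way. With $k$ critical nodes exactly $2^k$ chains are needed in the worst case, and the factor $2^k$ in the running time is conditionally optimal. One critical node with all its arcs nonincreasing, added to the monotone case, can give exponentially many breakpoints.

The main algorithmic result is the one for prescribed slopes. Here few chains can occur although many nodes violate monotonicity, so branching on those nodes can cost exponentially more than $w$, while the method of Eisner and Severance can need a computation for every node. We cut the parameter range into a few intervals, and in each we merge nodes that no nearly minimum cut separates. This is an approximate form of the contraction of Picard and Queyranne (1980). If many violating nodes survive, we use them to build another network, with the same slopes, that needs more than $w$ chains.

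The construction in Property 3.1 is in the style of Carstensen's. Conditional lower bounds for many flow problems on one graph were given by Abboud, Vassilevska Williams, and Yu (2018), Krauthgamer and Trabelsi (2018), Dahlgaard (2016), and Saranurak and Wang (2026), and our counting gadget is of a kind familiar from that work. Those reductions choose terminals or update arcs freely, whereas ours has one parameter and prescribed slopes.

Section 1 fixes the notation and recalls the monotone case. Sections 2 and 3 treat prescribed slopes and prescribed signs. Section 4 contains the lower bounds.

## 1 The parametric maximum flow problem

### 1.1 Cuts and chains

A network has a source $s$, a sink $t$, a set $V$ of $n$ other nodes, and $m\ge n$ arcs, possibly parallel. Arc $e$ has capacity $b_e+\lambda a_e$, nonnegative for $\lambda$ in an interval $\Lambda$. The numbers $b_e$, $a_e$ and the endpoints of $\Lambda$ are integers of absolute value at most $U$. An arc is *parametric* if its *slope* $a_e$ is not zero.

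We identify a cut with the set $X\subseteq V$ of nodes on its source side, and write $f_\lambda(X)$ for its capacity. Since $f_\lambda$ is submodular, there is a smallest minimum cut $X(\lambda)$. The maximum flow value is $\kappa(\lambda)=f_\lambda(X(\lambda))$. To *solve* a network is to list the linear pieces of $\kappa$, each with a minimum cut stored so that it can be written out in $O(n)$ time. To *fix* a node is to merge it into $s$ or into $t$.

The *width* of a network is the largest number of pairwise incomparable sets among the $X(\lambda)$, $\lambda\in\Lambda$. By the theorem of Dilworth (1950), it is the least number of chains that cover these sets.

Two networks are *similar* if they have the same parametric arcs, with the same slopes up to one positive factor. They may differ in the constant terms, the constant arcs, the nodes that meet no parametric arc, and the interval $\Lambda$.

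By one *maximum flow computation* we mean minimum cut computations on networks with $O(m)$ arcs in total and integer capacities $(mU)^{O(1)}$, together with $O(m)$ other operations. For $U=m^{O(1)}$ this takes time $m^{1+o(1)}$, also deterministically (Chen et al., 2025; van den Brand et al., 2023). Cut capacities have integer slopes of size at most $mU$, so their lower envelope can be formed with $O(\log(mU))$ operations per line.

### 1.2 Terminal networks

In a *terminal network*, every parametric arc leaves $s$ or enters $t$. The *drift* $p_v$ of a node is the total slope of its arcs from $s$ minus that of its arcs to $t$. Omitting a term independent of $X$, we have
$$f_\lambda(X)=g(X)-\lambda p(X),\qquad p(X)=\sum_{v\in X}p_v,$$
with $g$ submodular. A node is *rising* if $p_v>0$ and *falling* if $p_v<0$. Replacing $\lambda$ by $-\lambda$ exchanges the two kinds.

The formula defines $\kappa$ for all real $\lambda$. By concavity, $p(X(\lambda))$ is nondecreasing. The breakpoints have denominators at most $P=1+\sum_v|p_v|$, so they are at least $P^{-2}$ apart. Between two consecutive breakpoints, $X(\lambda)$ is constant.

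We describe networks by functions of the indicator vector $x$ of a cut, following Picard and Ratliff (1975). Given a terminal network with drifts $p$, consider
$$E_\lambda(x)=\sum_v(\beta_v-\lambda p_v)x_v-\sum_{u,v}h_{uv}x_ux_v,\qquad h_{uv}\ge0, \tag{1}$$
with integer coefficients. On any bounded interval, this is the cut function of a similar network, up to an affine function of $\lambda$. Indeed, give the parametric arcs constant terms large enough to keep them nonnegative. Add arcs $(u,v)$ of capacity $h_{uv}$, and correct the coefficient of each $x_v$ by a constant source or sink arc. Arcs of large constant capacity impose constraints $x_u\le x_v$, $x_v=0$ or $x_v=1$. In particular, a set of nodes can be tied together so that it acts as one node.

The following two facts are known. We include their short proofs.

**Property 1.1.** *In a terminal network let $\lambda<\lambda'$, $X=X(\lambda)$ and $Y=X(\lambda')$. If $X\setminus Y\neq\emptyset$ then $p(X\setminus Y)<0$. If $Y\setminus X\ne\emptyset$ then $p(Y\setminus X)>0$.*

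**Proof:** Suppose $X\setminus Y\ne\emptyset$. Optimality of $Y$, submodularity, and minimality of $X$ give in turn
$$\lambda'p(X\setminus Y)\le g(X\cup Y)-g(Y)\le g(X)-g(X\cap Y)<\lambda p(X\setminus Y).$$
The other statement is symmetric. □

**Theorem 1.1** (Monotone case). *A terminal network without falling nodes, or without rising nodes, has width one. It can be solved with $O(\log(mU))$ maximum flow computations.*

**Proof:** Suppose that no node is falling. By Property 1.1, $X(\lambda)$ grows with $\lambda$. Bisect $\Lambda$ recursively, as in Hochbaum (2001) and Axiotis et al. (2021). On an interval $[\lambda',\lambda'']$, all nodes outside $X(\lambda'')\setminus X(\lambda')$ can be fixed. The remaining sets are disjoint for the intervals of one level, so a level costs one maximum flow computation.

Stop when no node remains or the interval is shorter than $P^{-2}$. In either case the cuts at the two endpoints give $\kappa$ on the interval. □

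## 2 Networks with prescribed slopes

**Theorem 2.1** (Few chains suffice). *Let $N$ be a terminal network such that every similar network has width at most $w$. Then $N$ can be solved with $w^6\log^{O(1)}(mU)$ maximum flow computations. The algorithm is deterministic and need not know $w$.*

As an example, take $r$ nodes of drift $H$, $r$ nodes of drift $-H$, and any number of further rising nodes of total drift less than $H$. Let $X$ and $Y$ in Property 1.1 be incomparable. The first $2r$ nodes contribute a negative multiple of $H$ to $p(X\setminus Y)$ and a nonnegative one to $p(Y\setminus X)$. Their contributions to $p(X)$ and $p(Y)$ therefore differ, and $w\le 2r+1$.

For $r=\lceil\log^2 n\rceil$ and $U=n^{O(1)}$, the theorem uses polylogarithmically many computations. Branching on the falling nodes uses $2^r$, and there may be $\Omega(n)$ breakpoints.

### 2.1 Producing incomparable cuts

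We need two ways of building wide networks from given drifts.

**Property 2.1.** *If a terminal network has $r$ rising and $r$ falling nodes, then some similar network has width at least $r+1$.*

**Proof:** Call the nodes $u_i$ and $v_i$, respectively, and force the others to the sink side. In (1), take $h=0$ and give $u_i$ and $v_i$ the coefficients $p_{u_i}(2i-1-\lambda)$ and $p_{v_i}(2i-1-\lambda)$. At $\lambda=2q$, for $0\le q\le r$, the minimum cut is $\{u_1,\dots,u_q,v_{q+1},\dots,v_r\}$. □

In the second construction, strongly rising sets act as a clock. Each tick resets a few weakly falling sets to any desired state.

**Property 2.2** (Clock). *Let $D_1,\dots,D_j,C_1,\dots,C_Q$ be disjoint node sets of a terminal network, with $-\sigma\le p(D_i)<0$ and $p(C_q)\ge4j\sigma$. For any $S_1,\dots,S_Q\subseteq\{1,\dots,j\}$ there is a similar network whose unique minimum cut at $\lambda=4q$ is*
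$$C_1\cup\dots\cup C_q\cup\bigcup_{i\in S_q}D_i\qquad(1\le q\le Q).$$

**Proof:** Tie each $C_q$ into a variable $x_q$ and each $D_i$ into a variable $y_i$, and force the other nodes to the sink side. Put $\theta_{i0}=0$. For $q\ge1$, put $\theta_{iq}=4q+1$ if $i\in S_q$, and $\theta_{iq}=4q-1$ otherwise. The numbers $h_{iq}=\theta_{iq}-\theta_{i,q-1}$ lie between 2 and 6. Hence
$$E_\lambda=\sum_q p(C_q)(4q-2-\lambda)x_q+\sum_i|p(D_i)|\,y_i\Big(\lambda-\sum_qh_{iq}x_q\Big) \tag{2}$$
has the form (1).

Let $\lambda=4r$. Whatever $y$ is, the coefficient of $x_q$ is negative for $q\le r$, and at least $2p(C_q)-6j\sigma>0$ for $q>r$. This determines $x$. The coefficient of $y_i$ is then $|p(D_i)|(4r-\theta_{ir})$, which is negative if $i\in S_r$ and positive otherwise. □

### 2.2 The algorithm

The algorithm tries the guesses $w=1,2,4,\dots$ until one is not rejected. For a guess $w$, let $j$ be the least integer with $\binom{j}{\lfloor j/2\rfloor}>w$, and put
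$$W=(j+1)(4j+1)(w+1).$$
Minimality of $j$ gives $2^j\le2jw$, so $j=O(\log 2w)$. Reversing $\lambda$ if necessary, assume that there are no more falling nodes than rising nodes.

1. (*Selection step*) Reject if there are $w$ or more falling nodes.

   If there are fewer than $W$ rising nodes, let $K$ be the set of nodes of nonzero drift and put $\eta=1$. We call this the *small case*.

   Otherwise, let $\sigma\ge1$ be the largest power of two such that
   $$\tau(\sigma):=\sum_{v\text{ rising}}\min\{p_v/\sigma,1\}\ge W.$$
   Let $K$ consist of the falling nodes and the nodes with $p_v\ge\sigma$. Put $\eta=\sigma/(2|K|+4)$.

2. (*Subdivision step*) Call $\lfloor p(X(\lambda))/\eta\rfloor$ the *index* of $\lambda$. Starting from $\Lambda$, bisect every interval whose endpoints have different indices, until it is shorter than $P^{-2}$. Reject as soon as the number of distinct indices seen exceeds
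   $$B=w(|K|+1)\big(4W(|K|+2)+2\big).$$
   Each final interval with different indices contains exactly one breakpoint, where the lines of its two endpoint cuts meet. Divide $\Lambda$ at these breakpoints. This gives at most $B$ intervals, with a constant index in the interior of each.

   In the small case, $\kappa$ is linear on each interval. Compute the cuts at the midpoints and stop.

3. (*Merging step*) Treat each interval $I=[\mu-\ell,\mu+\ell]$, $\ell>0$, separately. Define the *excess* of a cut by $\Delta(X)=f_\mu(X)-\kappa(\mu)$, and call $X$ *close* if $\Delta(X)\le\eta\ell$. Two nodes of $K\cup\{s,t\}$ are *equivalent* if no close cut separates them. This is tested by at most two minimum cut computations, with the two nodes fixed on opposite sides.

   Merge each equivalence class into one node, obtaining a terminal network $N_I$. Reject if $N_I$ has more than $j$ falling nodes.

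4. (*Branching step*) For each $I$, fix the falling nodes of $N_I$ in all possible ways, and solve the resulting networks by Theorem 1.1. Return the lower envelope of all the lines found.

### 2.3 Correctness of the algorithm

Outside the small case, $\tau(\sigma)\le2\tau(2\sigma)<2W$. It follows that
$$|K|\le w+2W,\qquad 0\le p_v<\sigma\quad(v\notin K),\qquad p(V\setminus K)<2W\sigma. \tag{3}$$
The first inequality holds in the small case too.

**Property 2.3.** *If the selection step or the subdivision step rejects, then some similar network has width greater than $w$.*

**Proof:** For the selection step this is Property 2.1. For the subdivision step, suppose that $N$ itself has width at most $w$. Distinct sets $X(\lambda)\cap K$ of equal size come from incomparable cuts, so there are at most $w(|K|+1)$ such sets.

In the small case, $X(\lambda)\cap K$ determines the index. Otherwise, by (3), it confines $p(X(\lambda))$ to an interval of length $2W\sigma$. This leaves at most $2W\sigma/\eta+2=4W(|K|+2)+2$ indices. Thus at most $B$ indices occur. □

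We now consider one interval $I$ of the merging step, and write $p_0=p(X(\mu))$.

**Property 2.4.** *For every $\lambda$ in the interior of $I$, the cut $X(\lambda)$ is close. Moreover, every cut $X$ satisfies*
$$|p(X)-p_0|\le\Delta(X)/\ell+\eta.$$

**Proof:** For interior $\lambda$ we have $|p(X(\lambda))-p_0|<\eta$, since the index is constant. The inequality $f_\lambda(X(\lambda))\le f_\lambda(X)$ reads
$$\Delta(X(\lambda))+(\lambda-\mu)\big(p(X)-p(X(\lambda))\big)\le\Delta(X).$$
Taking $X=X(\mu)$ proves the first statement. For the second, drop the nonnegative term $\Delta(X(\lambda))$ and let $\lambda$ tend to either end of $I$. □

The next property is the core of the proof.

**Property 2.5.** *If the merging step rejects, then some similar network has width greater than $w$.*

**Proof:** No node outside $K$ is falling. Hence there are equivalence classes $Z_0,\dots,Z_j\subseteq K$ with $p(Z_i)<0$. We first enlarge them to disjoint sets of small drift.

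For every pair of classes, including those of $s$ and $t$, choose one close cut that separates them. At most $|K|+1$ cuts are chosen for the pairs involving $Z_i$. At least one of them contains $Z_i$, because $Z_i$ is separated from $t$. At least one avoids it, because it is separated from $s$.

Let $Y_i$ be the intersection of those that contain $Z_i$. Let $Y_i'$ be the intersection of $Y_i$ with the union of those that avoid it. The set $A_i=Y_i\setminus Y_i'$ consists of the nodes lying on the same side as $Z_i$ in all these cuts. Therefore $A_i\cap K=Z_i$. Also, the sets $A_i$ are pairwise disjoint, since the cut chosen for $Z_i$ and $Z_{i'}$ separates $A_i$ from $A_{i'}$.

The function $\Delta$ is submodular and nonnegative. So the excess of a union or an intersection is at most the sum of the excesses, and both $\Delta(Y_i)$ and $\Delta(Y_i')$ are at most $(|K|+1)\eta\ell$. By Property 2.4,
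$$|p(A_i)|=|p(Y_i)-p(Y_i')|\le2(|K|+2)\eta=\sigma.$$

Next we make the drifts negative. Starting from $A_i$, delete nodes of $A_i\setminus Z_i$ one at a time for as long as the drift is nonnegative. The process stops because $p(Z_i)<0$. By (3), each deletion lowers the drift by less than $\sigma$. We obtain disjoint sets $D_0,\dots,D_j$ with $-\sigma\le p(D_i)<0$.

It remains to find a clock. Give a rising node the mass $\min\{p_v/\sigma,1\}$, and every other node the mass zero. The total mass is at least $W$. Renumber so that $D_0$ has the largest mass among the $D_i$. The nodes outside $D_1\cup\dots\cup D_j$ then have mass at least $W/(j+1)=(4j+1)(w+1)$.

No node has mass above one, so from these nodes we can greedily form disjoint sets $C_1,\dots,C_{w+1}$ of rising nodes, each of mass between $4j$ and $4j+1$. Each has drift at least $4j\sigma$. Apply Property 2.2 with $w+1$ distinct sets $S_q$ of size $\lfloor j/2\rfloor$. The resulting minimum cuts are pairwise incomparable. □

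### 2.4 The time complexity

**Proof of Theorem 2.1:** Suppose that a guess is not rejected. Correctness in the small case was noted in the subdivision step. Otherwise, every line found is the capacity of a cut of $N$. By Property 2.4, merging preserves $X(\lambda)$ for every $\lambda$ inside $I$. The returned envelope therefore equals $\kappa$ inside each interval, and by continuity on all of $\Lambda$.

By Properties 2.3 and 2.5, no guess at least as large as the true bound is rejected. The last guess is thus less than twice that bound.

For one guess, $|K|=O(W)$ and $B=O(wW^3)$. The index is monotone, so at most $B$ intervals are bisected at each level. The subdivision step costs $O(B\log(mU))$ computations, which settles the small case.

Otherwise $w\le W\le n$. The merging step costs $O(BW^2)$ computations and the branching step $O(B2^j\log(mU))$. Since $W=O(w\log^2 2w)$ and $2^j\le2jw$, the total is $w^6\log^{O(1)}(mU)$. Summing over the guesses changes this by a constant factor. All parameter values used have numerators and denominators bounded by $(mU)^{O(1)}$. □

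**Corollary 2.1.** *Suppose that every parametric arc of $N$ meets $s$, $t$, or one of $k$ given nodes, and that every similar network has width at most $w$. Then $N$ can be solved with $2^kw^6\log^{O(1)}(mU)$ maximum flow computations.*

**Proof:** Each of the $2^k$ ways of fixing the given nodes yields a terminal network $N'$, once arcs that can never be cut are discarded. Any network similar to $N'$ is reproduced by one similar to $N$: force the $k$ nodes to their sides by large arcs, and adjust the constant terms as in Section 1.2. So Theorem 2.1 applies to each $N'$ with the same $w$. Take the lower envelope. □

## 3 Networks with prescribed signs

A *sign pattern* $\Pi$ marks some arcs, anywhere in the network, as nondecreasing and some as nonincreasing. A network *follows* $\Pi$ if its slopes have these signs, zero being allowed, and all its other arcs are constant. Let $w(\Pi)$ be the largest width of such a network.

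Suppose that some nodes have been fixed, so that some marked arcs have become source or sink arcs. A free node *can rise* if it has a nondecreasing marked source arc or a nonincreasing marked sink arc. It *can fall* if it has a marked source or sink arc of the opposite kind. The fixing is *monotone* if no marked arc joins two free nodes, and either no free node can rise or no free node can fall.

The *critical depth* $\chi(\Pi)$ is the least depth of a decision tree that branches on the side of one node at a time and has a monotone fixing at every leaf. It is zero for the networks of Gallo, Grigoriadis, and Tarjan. It is at most one for those of Arai, Ueno, and Kajitani, and for those of Scutellà.

**Property 3.1.** *Let $\gamma_i=5^{r-i}$ for $1\le i\le r$. There is a function of the form (1), on variables $x_i$ of drift $\gamma_i$ and $y_i$ of drift $-\gamma_i$, that has $2^r$ pairwise incomparable unique minimizers at $2^r$ integer values of $\lambda$. All numbers involved are $2^{O(r)}$.*

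**Proof:** Put $\rho_i=3^{r-i}$ and
$$E_\lambda=\sum_i\gamma_i\Big[y_i\Big(\lambda-\sum_{l<i}\rho_l(2x_l-1)\Big)-x_i\Big(\lambda-\sum_{l<i}\rho_l(1-2y_l)\Big)\Big].$$
All quadratic coefficients are negative. For $\xi\in\{-1,1\}^r$ take $\lambda=\sum_l\xi_l\rho_l$. We claim that every minimizer has $(x_i,y_i)=(1,0)$ if $\xi_i=1$, and $(x_i,y_i)=(0,1)$ otherwise.

Assume this for the indices below $i$. Both inner parentheses of the $i$th term then equal $z=\sum_{l\ge i}\xi_l\rho_l$, which has sign $\xi_i$ and satisfies $|z|>\rho_i/2$. That term gives $x_i$ the coefficient $-\gamma_iz$ and $y_i$ the coefficient $\gamma_iz$. The later terms change either coefficient by at most $2\rho_i\sum_{l>i}\gamma_l<\gamma_i\rho_i/2$, which cannot change its sign. This proves the claim.

The $2^r$ minimizers are distinct sets of size $r$, hence incomparable. □

**Theorem 3.1** (Classification of sign patterns). *For every sign pattern,*
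$$2^{(\chi(\Pi)-3)/6}\le w(\Pi)\le2^{\chi(\Pi)}.$$
*Every network that follows $\Pi$ can be solved with $O(w(\Pi)^6\log(mU))$ maximum flow computations.*

**Proof:** The cuts $X(\lambda)$ that agree with one leaf of a decision tree form a chain, by Theorem 1.1. This gives the upper bound on $w(\Pi)$.

Let $r$ be the largest number such that some fixing leaves $2r$ distinct free nodes, of which $r$ can rise and the other $r$ can fall. Enforce that fixing by large arcs. For each of the $2r$ nodes, give one suitable marked arc the slope required by Property 3.1, and give all other arcs slope zero. This shows that $w(\Pi)\ge2^r$.

We now build a tree of depth at most $6r+3$. Consider a nondecreasing marked arc $(u,v)$ with $u,v\in V$. If $u$ is fixed on the source side, then $v$ can rise. If $v$ is fixed on the sink side, then $u$ can fall. For a nonincreasing arc the two outcomes are exchanged. Thus each arc of a matching of marked arcs within $V$ supplies a node of whichever kind we choose, and such a matching has at most $2r+1$ arcs.

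Take a maximal matching and branch on its at most $4r+2$ endpoints. No marked arc now joins two free nodes. In each branch, consider the set of nodes that can rise and the set of nodes that can fall. If both had at least $2r+2$ elements, we could choose $r+1$ from each, disjointly, contrary to the choice of $r$. So branch on the smaller set, which has at most $2r+1$ nodes. These nodes have no marked arcs to other free nodes, so every resulting fixing is monotone.

Hence $\chi(\Pi)\le6r+3\le6\log_2w(\Pi)+3$. The tree has at most $8w(\Pi)^6$ leaves and is built with $O(m)$ operations per leaf, without knowledge of $r$. Apply Theorem 1.1 at the leaves. □

**Corollary 3.1.** *Let the source arcs be nondecreasing and the sink arcs nonincreasing.*

*(a) Add $k$ critical nodes, with nondecreasing leaving arcs and nonincreasing entering arcs. The largest possible width is exactly $2^k$.*

*(b) Add instead one node $u^*$ with all its arcs nonincreasing. Then the width and the number of pieces of $\kappa$ can reach $2^{\lfloor(n-1)/2\rfloor}$.*

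**Proof:** In (a), every fixing of the critical nodes is monotone. Conversely, a critical node can fall if it has an arc to a node fixed on the sink side. Use Property 3.1 with $k$ further nodes that rise through their source arcs.

In (b), fix $u^*$ on the source side. Half of the other nodes can fall through arcs from $u^*$, and the other half can rise through source arcs. Property 3.1 applies again. □

## 4 Lower bounds

In the Orthogonal Vectors problem we are given two families of $M$ subsets of $\{1,\dots,d\}$. We must decide whether a set of the first family is disjoint from a set of the second. The *Orthogonal Vectors hypothesis* states that no algorithm, even a randomized one, does this in time $M^{2-\varepsilon}d^{O(1)}$ for any $\varepsilon>0$. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

### 4.1 Many chains are expensive

Any $w$ incomparable minimum cuts can be used to pose $w$ unrelated questions to the same constant network.

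**Property 4.1.** *Let $N$ be any network, and let $\lambda_1,\dots,\lambda_w$ be rationals with denominators at most $D$ whose cuts $X_q=X(\lambda_q)$ are pairwise incomparable. Let $S_1,\dots,S_w,T_1,\dots,T_M\subseteq\{1,\dots,d\}$. There is a similar network whose maximum flow value at $\lambda_q$ is*
$$c_q+|\{l:T_l\cap S_q\ne\emptyset\}|,$$
*where $c_q$ does not depend on the given subsets. It has $O(m+wn+(w+M)d)$ arcs, and its data are polynomial in $m,U,D,w,M$.*

**Proof:** Multiply all capacities by $(n+1)D$, and add a unit arc $(v,t)$ for every $v\in V$. At $\lambda_q$, every other cut now exceeds $X_q$ by at least one. Put $H=M+1$ and multiply all capacities by $wH$.

Add nodes $u_q$, $y_i$ and $z_l$, with arcs $(s,u_q)$ of capacity $H$ and arcs $(z_l,t)$ of capacity one. Using the same letters for their variables, impose the following constraints by large arcs:
$$u_q\le x_v\ \ (v\in X_q),\qquad u_q\le y_i\ \ (i\in S_q),\qquad y_i\le z_l\ \ (i\in T_l).$$

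Extend $X_q$ by $u_q$ and the nodes that $u_q$ forces. On the new arcs this cut pays
$$(w-1)H+|\{l:T_l\cap S_q\ne\emptyset\}|<wH.$$
Hence a minimum cut at $\lambda_q$ meets $V$ in $X_q$. By incomparability it contains no $u_{q'}$ with $q'\ne q$. It contains $u_q$, since otherwise it would pay at least $wH$ on the new arcs. So the cut described is a minimum cut. □

**Theorem 4.1** (Few chains are necessary). *Suppose that, for each $w$, a network $N_w$ and $w$ parameter values with pairwise incomparable cuts $X(\lambda)$ can be constructed in time, and with numbers, polynomial in $w$. Let $0<\varepsilon<1$. Under the Orthogonal Vectors hypothesis, no algorithm computes $\kappa$ in time $w^{1-\varepsilon}m^{1+o(1)}$ for all $w$ and all networks similar to $N_w$ with polynomially bounded data.*

**Proof:** Let $O(w^c)$ bound the time needed to construct $N_w$ and its $w$ cuts. Given an instance of Orthogonal Vectors, take $w=\lfloor M^{1/(c+1)}\rfloor$. Split the first family into $\lceil M/w\rceil$ groups of $w$ sets, repeating sets if necessary.

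For each group, Property 4.1 gives a network with $O(Md)$ arcs. Its function $\kappa$ shows whether a set of the group is disjoint from some $T_l$. The total time would be $Mw^{-\varepsilon}(Md)^{1+o(1)}$, contrary to the hypothesis. □

Apply this to the networks of Corollary 3.1(a), with $k=\lceil\log_2w\rceil$.

**Corollary 4.1.** *Networks with $k$ critical nodes as in Corollary 3.1(a), and with polynomially bounded data, can be solved in time $2^km^{1+o(1)}$. Under the Orthogonal Vectors hypothesis, they cannot be solved in time $2^{(1-\varepsilon)k}m^{1+o(1)}$ for any $\varepsilon>0$.*

A stronger form of the hypothesis removes the need for constructibility. Say that the hypothesis holds *nonuniformly* if time $M^{2-\varepsilon}d^{O(1)}$ is impossible even on an infinite set of sizes $M$, and even with $O(M)$ words of advice for each size.

**Corollary 4.2** (Equivalence). *Let $\mathcal C$ be a class of terminal networks closed under similarity. Consider the statements:*

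*(a) for every $c$, the networks of $\mathcal C$ with $U\le m^c$ have width $m^{o(1)}$;*

*(b) for every $c$, the networks of $\mathcal C$ with $U\le m^c$ can be solved in time $m^{1+o(1)}$.*

*Then (a) implies (b). If the Orthogonal Vectors hypothesis holds nonuniformly, then (b) implies (a).*

**Proof:** Suppose that the algorithm of Section 2.2 rejects a guess $w$. The network of width greater than $w$ in Property 2.3 or 2.5 has $O(m\log m)$ arcs and data $(mU)^{O(1)}$. It can be padded to at least $m$ arcs. Under (a), every rejected guess is therefore $m^{o(1)}$, and (b) follows.

If (a) fails, there are $c$ and $0<\delta<1$ such that, for infinitely many $m$, a network of $\mathcal C$ with $U\le m^c$ has $w=\lceil m^\delta\rceil$ incomparable cuts $X(\lambda)$. Their parameter values can be taken among the breakpoints, the ends of $\Lambda$, and the midpoints between them. They thus have polynomially bounded denominators.

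Use this network and its cuts as advice for $M=m^2$. Under (b), the reduction in Theorem 4.1 takes time $(M/w)(Md)^{1+o(1)}$, a contradiction. □

### 4.2 A promise about one network

Theorem 2.1 assumes a bound on the width of all similar networks. A bound on the width of the input would not be enough.

**Theorem 4.2.** *Under the Orthogonal Vectors hypothesis, no algorithm computes $\kappa$ in time $O(m^{2-\varepsilon})$, with $\varepsilon>0$, for terminal networks of width one and polynomially bounded data.*

**Proof:** Let the families be $S_1,\dots,S_Q$ and $T_1,\dots,T_M$, with $Q\ge2$ and no $T_l$ empty. Call $q$ *good* if $S_q$ is disjoint from some $T_l$. Suppose first that at most one index is good.

Take the function (2) with $d$ nodes of drift $-1$, $Q$ nodes of drift $4d$, and the complements of the $S_q$ as the prescribed subsets. Let $X_q$ be its unique minimizer at $\lambda=4q$. Put $H=4(M+1)$, add variables $z_l$ with $z_l\le y_i$ for $i\in T_l$, and let
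$$F_\lambda(x,y,z)=HE_\lambda(x,y)-\sum_lz_l.$$
On $\Lambda=[4,4Q]$, let $\varphi$ be the piecewise linear interpolation of the points $(4q,HE_{4q}(X_q))$. These points lie on a concave function. So $\varphi$ is the minimum of its chords $L_1,\dots,L_{Q-1}$, which have integer coefficients.

At $\lambda=4q$, a feasible triple with $(x,y)\ne X_q$ has $F_\lambda\ge\varphi+H-M>\varphi$. A feasible triple with $(x,y)=X_q$ has $F_\lambda=\varphi-\sum_lz_l$, and $z_l=1$ is allowed exactly when $T_l\cap S_q=\emptyset$. Between consecutive points $4q$, the difference $F_\lambda-\varphi$ is linear. Thus a triple can fall below $\varphi$ on $\Lambda$ only if $(x,y)=X_q$ for the good index $q$. Among those triples, one is best for every $\lambda$, namely the one with all allowed $z_l$ equal to one. Call it $Y$.

Now add variables $u_1\ge u_2\ge\dots\ge u_{Q-1}$, and require every earlier variable to be at most $u_{Q-1}$. With $L_Q=0$, consider
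$$L_1(\lambda)+\sum_{q=1}^{Q-1}\big(L_{q+1}(\lambda)-L_q(\lambda)\big)u_q+F_\lambda(x,y,z).$$
Up to a known affine function, this is the cut function of a terminal network with $O((Q+M)d)$ arcs. The proper prefixes of $u_1,\dots,u_{Q-1}$ have the values $L_1,\dots,L_{Q-1}$. Every other feasible cut contains all the $u_q$ and has value $F_\lambda$.

If $\min F_\lambda\ge\varphi(\lambda)$, the smallest minimum cut is a proper prefix. Otherwise it consists of all the $u_q$ together with $Y$. These sets form one chain, so the network has width one. Its minimum at $4q$ is below $\varphi(4q)$ exactly when $q$ is good.

For a general instance, keep each set of the first family with probability $2^{-i}$, for $i=0,\dots,\lceil\log_2M\rceil$. Add two copies of $\{1,\dots,d\}$ to ensure $Q\ge2$. If a good set exists, then for some $i$ exactly one survives with constant probability. Run the supposed algorithm on each sample, stop it at its time bound, and check one reported good index directly in time $O(Md)$. A constant number of repetitions decides Orthogonal Vectors in truly subquadratic time. □

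A network of width one has at most $n$ breakpoints, so the method of Eisner and Severance solves it in time $nm^{1+o(1)}$ when the data are polynomially bounded. By Theorem 4.2, the resulting bound $m^{2+o(1)}$ is conditionally optimal.

## 5 Conclusion

For prescribed terminal slopes, and for prescribed signs on arbitrary arcs, a bound $w$ on the number of chains gives an algorithm with $w^6$ maximum flow computations, up to logarithmic factors. Under the Orthogonal Vectors hypothesis, efficiently constructible networks needing $w$ chains rule out $w^{1-\varepsilon}$ computations. The two chains found by Scutellà, and her algorithm for the breakpoints, are thus an instance of a general relation between structure and cost.

Two gaps remain. The best exponent of $w$ is not determined: our bounds place it between 1 and 6. Also, when the actual slopes of arbitrary inner arcs are prescribed, the lower bound still applies, but our upper bound carries the factor $2^k$ of Corollary 2.1. For this reason it does not recover the results of McCormick (1999) or Granot et al. (2012). We do not know whether that factor can be removed.

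## References

Abboud, A., V. Vassilevska Williams, and H. Yu. (2018). "Matching Triangles and Basing Hardness on an Extremely Popular Conjecture." *SIAM J. Comput.*, 47(3), 1098–1122.

Arai, T., S. Ueno, and Y. Kajitani. (1993). "Generalization of a Theorem on the Parametric Maximum Flow Problem." *Discrete Applied Mathematics*, 41, 69–74.

Axiotis, K., A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu. (2021). "Decomposable Submodular Function Minimization via Maximum Flow." arXiv:2103.03868.

van den Brand, J., L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. (2023). "A Deterministic Almost-Linear Time Algorithm for Minimum-Cost Flow." *Proc. 64th IEEE Symposium on Foundations of Computer Science*.

Brumelle, S., D. Granot, and L. Liu. (2005). "Ordered Optimal Solutions and Parametric Minimum Cut Problems." *Discrete Optimization*, 2, 123–134.

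Carstensen, P.J. (1983). "Complexity of Some Parametric Integer and Network Programming Problems." *Mathematical Programming*, 26, 64–75.

Chen, L., R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. (2025). "Maximum Flow and Minimum-Cost Flow in Almost-Linear Time." *JACM*, 72(3).

Dahlgaard, S. (2016). "On the Hardness of Partially Dynamic Graph Problems and Connections to Diameter." *Proc. 43rd ICALP*, 48:1–48:14.

Dilworth, R.P. (1950). "A Decomposition Theorem for Partially Ordered Sets." *Annals of Mathematics*, 51, 161–166.

Eisner, M.J. and D.G. Severance. (1976). "Mathematical Techniques for Efficient Record Segmentation in Large Shared Databases." *JACM*, 23(4), 619–635.

Gallo, G., M.D. Grigoriadis, and R.E. Tarjan. (1989). "A Fast Parametric Maximum Flow Algorithm and Applications." *SIAM J. Comput.*, 18(1), 30–55.

Granot, F., S.T. McCormick, M. Queyranne, and F. Tardella. (2012). "Structural and Algorithmic Properties for Parametric Minimum Cuts." *Mathematical Programming*, 135, 337–367.

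Hochbaum, D.S. (2001). "An Efficient Algorithm for Image Segmentation, Markov Random Fields and Related Problems." *JACM*, 48(4), 686–701.

Krauthgamer, R. and O. Trabelsi. (2018). "Conditional Lower Bounds for All-Pairs Max-Flow." *ACM Transactions on Algorithms*, 14(4).

McCormick, S.T. (1999). "Fast Algorithms for Parametric Scheduling Come From Extensions to Parametric Maximum Flow." *Operations Research*, 47(5), 744–756.

Nemesch, L., S. Ruzika, C. Thielen, and A. Wittmann. (2025). "A Survey of Exact and Approximation Algorithms for Linear-Parametric Optimization Problems." arXiv:2501.11544.

Picard, J.-C. and M. Queyranne. (1980). "On the Structure of All Minimum Cuts in a Network and Applications." *Mathematical Programming Study*, 13, 8–16.

Picard, J.-C. and H.D. Ratliff. (1975). "Minimum Cuts and Related Problems." *Networks*, 5, 357–370.

Saranurak, T. and B. Wang. (2026). "A Note on the Hardness of Partially Dynamic Max Flow." arXiv:2611.10181.

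Scutellà, M.G. (2007). "A Note on the Parametric Maximum Flow Problem and Some Related Reoptimization Issues." *Annals of Operations Research*, 150, 231–244.

Topkis, D.M. (1978). "Minimizing a Submodular Function on a Lattice." *Operations Research*, 26(2), 305–321.

Williams, R. (2005). "A New Algorithm for Optimal 2-Constraint Satisfaction and Its Implications." *Theoretical Computer Science*, 348, 357–365.
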